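# How much independence do adversarial linear contextual bandits need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for $K$-armed linear contextual bandits with adversarial losses rely on the $d$-dimensional contexts being i.i.d. We keep the common distribution and drop the independence. Against an oblivious adversary, the minimax regret under arbitrary dependence is $\widetilde\Theta(K\sqrt{dT})$, which is $\sqrt K$ times the i.i.d. rate. Efficient algorithms pay much more. Let $\tau\in[1,T]$ be the largest factor by which dependence inflates the variance of an additive statistic of the contexts. We give polynomial-time algorithms with regret $\sqrt{\tau T}$, up to factors polynomial in $K$, $d$ and $\log T$. This bound holds in expectation under full information and at any fixed confidence level under bandit feedback. The rate $\sqrt{\tau T}$ is optimal for polynomial-time algorithms if learning parities with noise is hard. In particular, pairwise independence suffices for efficient $\sqrt T$ regret, while contexts that are independent given one hidden coin flip can make the problem intractable.

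## 1 Introduction

In a linear contextual bandit, the loss of each action is a linear function of an observed context. If an adversary controls both the contexts and the losses, sublinear regret is impossible. Neu and Olkhovskaya (2020) showed that it is enough for the contexts to be i.i.d. from a known distribution: their efficient algorithms RobustLinExp3 and RealLinExp3 have regret of order $T^{2/3}$ and $\sqrt{KdT}$, respectively. The analysis replaces the current context by a *ghost sample* that is independent of the whole interaction. Later work removed the knowledge of the distribution (Liu et al., 2023; van Erven et al., 2025) but kept the i.i.d. assumption.

The two halves of this assumption have different jobs. The common distribution makes the best policy a linear classifier. Independence justifies evaluating the *learner's* policy, which was computed from earlier contexts, at the ghost sample. We ask how much of this independence is needed.

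Our answer has three parts. First, none is needed for $\sqrt T$ regret, and the worst-case price of dependence is a factor $\sqrt K$ up to logarithms (Theorems 1 and 2). Second, under a standard cryptographic assumption, polynomial-time algorithms must pay a factor $\sqrt\tau$, where $\tau$ measures pairwise correlations (Theorem 3). Third, they need not pay more, whatever the dependence among three or more contexts may be (Theorems 4 and 5).

The last part cannot rest on the usual martingale argument, because a pairwise independent sequence can be determined by its first two terms. We instead keep the learner's policy close to one that does not depend on the contexts, and use analyticity to control the difference.

The closest earlier work lets the contexts follow a mixing Markov chain while the loss vector stays fixed (Buyukkalayci et al., 2026). Smoothed analysis (Haghtalab et al., 2021) bounds the density of each context given the past. Both conditions require a steady supply of new randomness, which ours does not. Blanchard et al. (2023) allow very general context processes, but study asymptotic consistency. To our knowledge, the present setting has not been studied before.

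Section 2 defines the problem, Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

**Notation.** We write $\|x\|_A^2=x^{\mathsf T}Ax$ and identify a collection $(W_a)_{a\in[K]}$ of vectors in $\mathbb R^d$ with a vector $W\in\mathbb R^n$, where $n=Kd$. The symbol $\lesssim$ hides universal constants. Throughout, $K\ge2$, $T\ge4$ and $J=\lceil\log_2T\rceil+1$.

## 2 Preliminaries

Before the game, the environment fixes loss vectors $\theta_{t,a}\in\mathbb R^d$ and a joint law for $X_1,\dots,X_T$ under which every $X_t$ has distribution $\mathcal D$. The learner knows $\mathcal D$ but not the joint law. In round $t$:

1. the learner observes $X_t$ and picks $A_t\in[K]$;
2. it incurs and observes $\ell_t(X_t,A_t)$, where $\ell_t(x,a)=\langle x,\theta_{t,a}\rangle$.

Under *full information* it observes $\ell_t(X_t,a)$ for every $a$. We assume that $\|x\|\le\sigma$ and $|\ell_t(x,a)|\le1$ on the support of $\mathcal D$, and that $\Sigma=\mathbb E[X_tX_t^{\mathsf T}]$ has smallest eigenvalue $\lambda_{\min}>0$. For the upper bounds we change coordinates so that $\Sigma=I$, which gives $\|\theta_{t,a}\|\le1$.

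Let $X_0\sim\mathcal D$ be a ghost sample, let $\mathbb E_0$ integrate over $X_0$ only, and let $\Theta_t=\sum_{s\le t}\theta_s$. Since the marginals agree, the least expected loss of a policy $\pi:\mathbb R^d\to[K]$ is
$$L^*=\mathbb E_0\min_a\langle X_0,\Theta_{T,a}\rangle ,$$
attained by $\pi^*(x)=\arg\min_a\langle x,\Theta_{T,a}\rangle$. The realized and expected regrets are
$$\widehat R_T=\sum_{t=1}^T\ell_t(X_t,A_t)-L^*,\qquad R_T=\mathbb E\widehat R_T .$$

We say that the contexts have *dependence at most $\tau$*, where $\tau\ge1$, if
$$\operatorname{Var}\Big(\sum_tf_t(X_t)\Big)\le\tau\sum_t\operatorname{Var}f_t(X_t)\tag{1}$$
for all square-integrable $f_1,\dots,f_T$. This is the spectral independence condition of Anari et al. (2020), without their requirement that it survive conditioning. It always holds with $\tau=T$, and it holds with $\tau=1$ exactly when the contexts are pairwise independent.

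We will use the standard guarantee for Exp4: with $N$ experts and losses in $[-1,1]$, its expected regret on any fixed sequence of at most $T$ rounds is at most $2\sqrt{2KT\log N}$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2).

## 3 Algorithms and main results

### 3.1 The price of dependence

A routine covering argument shows that the problem is always learnable.

**Theorem 1.** *Under arbitrary dependence, Exp4 on a suitable finite set of linear classifiers satisfies*
$$R_T\le2K\sqrt{2dT\log(3\sqrt T)}+2\sqrt{KT}.$$

This algorithm takes exponential time and loses a factor $\sqrt K$ against the i.i.d. rate. Neither defect can be removed.

**Theorem 2.** *Let $K\ge4$, let $d$ be a multiple of $4$, and let $T\ge dK^8$. There is a distribution $\mathcal D$ such that every algorithm has $R_T\ge K\sqrt{dT}/320$ on some instance whose contexts are independent given one fair coin flip.*

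The *LPN assumption* concerns samples $(z,y)$, where $z$ is uniform on $\{\pm1\}^m$ and $y$ is the parity $\prod_{i\in\Gamma}z_i$ flipped with probability $1/4$. The secret $\Gamma\subseteq[m]$ is uniformly random. The assumption is that no polynomial-time algorithm distinguishes such samples from samples with independent uniform labels with inverse-polynomial advantage.

**Theorem 3.** *Assume LPN, fix $\alpha\in(0,1]$ and $c>0$, and let $\tau=T^\alpha$. No algorithm running in time $\operatorname{poly}(d,T)$ guarantees*
$$R_T\le\operatorname{poly}(d)\,T^{-c}\sqrt{\tau T}$$
*on all instances with dependence at most $\tau$. Nor can it guarantee this bound for $\widehat R_T$ with probability $1/2$. This holds even for $K=2$, full information, $\Sigma=I/4$, $\sigma\le\sqrt d$, and contexts that are independent given one fair coin flip.*

Taking $\alpha=1$ rules out efficient regret $\operatorname{poly}(d)T^{1-c}$ under arbitrary dependence.

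### 3.2 Algorithm for expected regret: MixLinExp3

Under full information, let $\widehat\theta_{t,a}=X_t\ell_t(X_t,a)$. Under bandit feedback, each round is independently an *exploration round* with probability $\gamma=\min\{1,(K^2d^3/T)^{1/3}\}$. In such a round we play a uniformly random arm and set
$$\widehat\theta_{t,a}=\frac K\gamma\,\mathbb I\{A_t=a\}\,X_t\ell_t(X_t,a).$$
In other rounds $\widehat\theta_t=0$. These are essentially the estimators of Neu and Olkhovskaya (2020). With $\widehat\Theta_t=\sum_{s\le t}\widehat\theta_s$, define
$$p^\eta(a|x;W)\propto\exp\big(-\eta\langle x,W_a\rangle/\|x\|\big),$$
taken to be uniform at $x=0$. Outside exploration rounds, MixLinExp3 runs Exp4 on the $J$ experts $p^\eta(\cdot|X_t;\widehat\Theta_{t-1})$ with $\eta\in\{1,2^{-1},\dots,2^{1-J}\}$. It needs to know $\Sigma$, but not $\tau$.

**Theorem 4.** *If the dependence is at most $\tau$, then MixLinExp3 satisfies $R_T=\widetilde O(\sqrt{Kd^3\tau T})$ under full information, and*
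$$R_T=\widetilde O\big(\sqrt{Kd^3\tau T}+d(KT)^{2/3}\big)$$
*under bandit feedback.*

### 3.3 Algorithm for bandit feedback: SlowLinFPL

To remove the $T^{2/3}$ term we must explore less, and then the estimation error in some directions can far exceed $\sqrt T$. Our second algorithm becomes permanently less sensitive to these directions. It records them in a block-diagonal matrix $M$ with $d\times d$ blocks $M_a\succeq I$. The updates of $M$ are rare and randomized, so that they are unlikely to be affected by the contexts. This use of randomness is borrowed from replicable learning (Impagliazzo et al., 2022). Increasing matrices also appear in the bonuses of Liu et al. (2024), and perturbations with tail index two in Honda et al. (2023).

Let $\zeta_1,\dots,\zeta_K$ be independent with density $f(z)=\frac12(1+(z+1)^2)^{-3/2}$, whose mean is $-1$. Given a scale $\beta>0$, let $q(a|x;W,M)$ be the probability that $a$ minimizes
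$$\langle x,W_a\rangle+\beta\|x\|_{M_a}\zeta_a ,$$
again uniform at $x=0$. Put $\pi=(1-\gamma)q+\gamma/K$, now with $\gamma=T^{-1/2}$. Let $\phi(x,a)\in\mathbb R^n$ be $x$ placed in block $a$. Finally, let $\psi(W,M)$ and $S(W,M)$ be the mean and the second-moment matrix of $\phi(X_0,A)$ when $A\sim\pi(\cdot|X_0;W,M)$.

> **SlowLinFPL.** Set $\widehat\Theta_0=0$ and $M=I$. For $t=1,\dots,T$:
>
> 1. Compute $S=S(\widehat\Theta_{t-1},M)$ and $u=\operatorname{tr}(M^{-1}S^{-1})$. With probability $u/(u+T)$, draw $g\sim\mathcal N\big(0,\frac{S^{-1}}{10(1+u)}\big)$, add $g_ag_a^{\mathsf T}$ to each $M_a$, and repeat this step.
> 2. Set $M_t=M$ and play $A_t\sim\pi(\cdot|X_t;\widehat\Theta_{t-1},M_t)$.
> 3. Set $\widehat\theta_t=S^{-1}\phi(X_t,A_t)\ell_t(X_t,A_t)$ and $\widehat\Theta_t=\widehat\Theta_{t-1}+\widehat\theta_t$.

**Theorem 5.** *Let the dependence be at most $\tau$ and let $\delta\in(0,1)$. For a choice of $\beta$ depending only on $K,d,T,\tau,\delta$, SlowLinFPL satisfies*
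$$\widehat R_T\le\operatorname{poly}(K,d,\log T,1/\delta)\sqrt{\tau T}$$
*with probability at least $1-\delta$. Given $\Sigma$ and a sampler for $\mathcal D$, it can be implemented in time polynomial in $K,d,T,1/\delta$ and $\sigma^2/\lambda_{\min}$.*

## 4 Analysis

We first prove two lemmas that replace the ghost-sample identity. For a sequence $z_1,\dots,z_T$ in a Hilbert space, write $z_I=\sum_{t\in I}z_t$ and
$$\|z\|_{\rm var}^2=\max\sum_k\|z_{I_k}\|^2,$$
where the maximum is over families of disjoint intervals. For a path $e_1,\dots,e_T$, let $[e]=\|(e_{t+1}-e_t)_t\|_{\rm var}$. The first lemma is the Rademacher–Menshov argument in its variational form (cf. Lewko and Lewko, 2012).

**Lemma 6.** *Let $Z_t=f_t(X_t,U_t)$ be centered and take values in a separable Hilbert space, where the $U_t$ are independent of each other and of the contexts. Then*
$$\mathbb E\|Z\|_{\rm var}^2\le2J^2\sum_tv_t,\qquad v_t=\tau\,\mathbb E\big\|\mathbb E[Z_t|X_t]\big\|^2+\mathbb E\|Z_t\|^2 .$$
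*For martingale differences, the bound holds with $v_t=\mathbb E\|Z_t\|^2$.*

*Proof.* Condition on the contexts and apply (1) coordinatewise to the conditional means. This gives $\mathbb E\|Z_I\|^2\le\sum_{t\in I}v_t$, which is immediate for martingale differences. Every interval is a disjoint union of at most $2J$ dyadic intervals, so $\|Z\|_{\rm var}^2\le2J\sum_{I\text{ dyadic}}\|Z_I\|^2$. Each $t$ lies in $J$ dyadic intervals. ∎

Let $\mathcal H$ be the Hardy space of vector-valued power series $F(e)=\sum_{\kappa\in\mathbb N^n}c_\kappa e^\kappa$ on the polydisc $\{e\in\mathbb C^n:\|e\|_\infty<1\}$, with $\|F\|_{\mathcal H}^2=\sum_\kappa\|c_\kappa\|^2$. Parseval's identity gives $\|F\|_{\mathcal H}\le\sup_e\|F(e)\|$.

The next lemma is deterministic, so its arguments $e_t$ may depend on the contexts in any way. It combines the endpoint case of Young's (1936) inequality with a kernel representation of analytic functions, a device used for halfspaces by Shalev-Shwartz et al. (2011).

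**Lemma 7.** *Let $F_t\in\mathcal H$ and $e_t\in\mathbb R^n$, with $e_1=0$ and $[e]\le1/(2J)$. Then $\|(F_t(e_t))_t\|_{\rm var}\le3\|F\|_{\rm var}$.*

*Proof.* Let $h(e)=(e^\kappa)_\kappa$. Then $F(e)=Fh(e)$, where $F$ acts as a linear map of norm at most $\|F\|_{\mathcal H}$. We have $\langle h(e),h(e')\rangle=\prod_i(1-e_ie_i')^{-1}$. On the ball $\|e\|\le1/2$, which contains every $e_t$, this gives $\|h(e)\|^2\le4/3$ and
$$\|Dh(e)w\|^2=\|h(e)\|^2\bigg[\Big(\sum_i\frac{e_iw_i}{1-e_i^2}\Big)^2+\sum_i\frac{w_i^2}{(1-e_i^2)^2}\bigg]\le3\|w\|^2 .$$
Hence $h_t=h(e_t)$ satisfies $[h]\le\sqrt3/(2J)$.

Fix an interval $I$ starting at $t_0$. For $t\in I$, obtain $t^{(j)}$ by rounding $t-t_0$ down to a multiple of $2^j$ and adding $t_0$. Then
$$h_t-h_{t_0}=\sum_{j=0}^{J-2}\big(h_{t^{(j)}}-h_{t^{(j+1)}}\big).$$
The $j$-th summand is constant on blocks of length $2^j$, and its nonzero values are increments of $h$ over disjoint intervals. Applying Cauchy–Schwarz for each $j$ gives
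$$\Big\|\sum_{t\in I}F_th_t\Big\|\le\big(\|h_{t_0}\|+J[h]\big)\|(F_t)_{t\in I}\|_{\rm var}\le3\|(F_t)_{t\in I}\|_{\rm var}.$$
Square this inequality and sum over disjoint intervals. ∎

### 4.1 Proof of Theorem 1

Take a $T^{-1/2}$-net of the unit ball with at most $(3\sqrt T)^d$ points. The experts are the classifiers $x\mapsto\arg\min_a\langle x,w_a\rangle$ with every $w_a$ in the net. If each $w_a$ is the net point nearest to $\Theta_{T,a}/T$, the expected total loss of the classifier exceeds $L^*$ by at most
$$2T\,\mathbb E_0\max_a|\langle X_0,w_a-\Theta_{T,a}/T\rangle|\le2\sqrt{KT}.$$
Now apply the Exp4 bound conditionally on the contexts. ∎

### 4.2 Proof of Theorem 2

Both lower bounds use the following construction. The context space has two halves. A hidden coin cancels the linear signal in one half and doubles it in the other, leaving the marginals unchanged.

Fix a distribution $\mathcal D_0$ on $\mathbb R^{d/2}$ and a vector $o$ with $\langle x,o\rangle=1$ on its support. Fix also a centered distribution $\nu$ on $[-\frac12,\frac12]^K$. A *task* consists of a law $P$ for $(x,Y)\in\mathbb R^{d/2}\times\mathbb R^K$ with $x\sim\mathcal D_0$, and vectors $w_a$ with $|\langle x,w_a\rangle|\le\frac12$, such that:

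- (i) given $x$, the vector $(Y_a-\langle x,w_a\rangle)_a$ has a density $r(x,\cdot)\le2$ with respect to $\nu$;
- (ii) the arm $\pi_w(x)=\arg\min_a\langle x,w_a\rangle$ also minimizes $2\langle x,w_a\rangle-\mathbb E[Y_a|x]$.

Given two tasks, indexed by $i\in\{1,2\}$, and points $\omega_1,\dots,\omega_T$ in the support of $\nu$, set
$$\theta_{t,a}=(w^1_a+\omega_{t,a}o,\;w^2_a+\omega_{t,a}o).$$
Draw a fair coin $s\in\{1,2\}$. In each round, independently draw a uniform $i$ and $x\sim\mathcal D_0$. Accept the draw with probability $r^i(x,\omega_t)/2$ if $i=s$, and with probability $1-r^i(x,\omega_t)/2$ otherwise. On acceptance, $X_t$ is $x$ placed in half $i$. On rejection, $X_t=0$. Let $\bar\pi$ be the policy that follows $\pi_{w^i}$ on half $i$.

**Lemma 8.** *(a) For every $\omega_1,\dots,\omega_T$, the contexts have a common marginal that depends only on $\mathcal D_0$. Their dependence is at most $1+\sum_t\chi(\omega_t)^2$, where $\chi(\omega)=\sup_{i,x}|r^i(x,\omega)-1|$.*

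*(b) If the $\omega_t$ are i.i.d. from $\nu$, then the pairs $(X_t,\ell_t(X_t,\cdot))$ are i.i.d. given $s$. With probability $1/4$ a round is "hard": its context lies in half $s$, and the pair has law $P^s$. The law of the other rounds does not depend on task $s$, and in those rounds $\bar\pi$ minimizes the conditional mean loss.*

*Proof.* (a) Averaged over $s$, every draw is accepted with probability $1/2$. For centered $f_t$, the two values of $\mathbb E[f_t(X_t)|s]$ are $\pm m_t$, where $|m_t|\le\chi(\omega_t)\,\mathbb E|f_t(X_t)|$. Conditional independence gives
$$\operatorname{Var}\Big(\sum_tf_t(X_t)\Big)\le\sum_t\operatorname{Var}f_t(X_t)+\Big(\sum_tm_t\Big)^2,$$
and Cauchy–Schwarz proves the claim.

(b) Averaged over $\omega_t$, every draw is again accepted with probability $1/2$. Given an accepted $x$, the density of $\omega_t$ is $r(x,\cdot)$ in half $s$ and $2-r(x,\cdot)$ in the other half. The first case gives the law $P^s$ by (i). In the second, the mean loss is $2\langle x,w_a\rangle-\mathbb E[Y_a|x]$, so (ii) applies. The zero context has zero loss. ∎

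To prove Theorem 2, split $\mathbb R^{d/2}$ into $d/4$ planes. Let $\mathcal D_0$ be uniform on the $N=(d/4)\lfloor K/2\rfloor$ vectors $x_{k,z}$ that equal $(1,z)$ in plane $k$ and vanish elsewhere, for $z\in[\lfloor K/2\rfloor]$.

Generate each task independently as follows. Draw a uniform permutation $\varsigma_k$ of $[K]$ for each plane. Let $w_a$ equal $\mu(\varsigma_k(a)^2,-2\varsigma_k(a))$ in plane $k$, where $\mu=1/(16K^3)$. Then
$$\langle x_{k,z},w_a\rangle=\mu\big((\varsigma_k(a)-z)^2-z^2\big).$$
This is at most $1/(16K)$ in absolute value, and $\pi_w(x_{k,z})=\varsigma_k^{-1}(z)$ wins by a margin of at least $\mu$.

Let $\Delta=\frac13\sqrt{NK/T}\le1/(2K^3)$ and $Y=(B+U)/4$. Here $U$ is uniform on $[-1+\frac1{4K},1-\frac1{4K}]^K$, and the $B_a$ are independent signs with mean $-\Delta\,\mathbb I\{a=\pi_w(x)\}$. With $\nu$ uniform on its cube, (i) holds because $(1+\Delta)(1-\frac1{4K})^{-K}\le2$. Condition (ii) holds because $\Delta/4\le2\mu$.

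By Lemma 8, the regret against $\bar\pi$, averaged over the tasks and $\omega$, is at least $\Delta/4$ times the expected number of hard rounds with $A_t\ne\bar\pi(X_t)$.

Fix $s$, the other task, one context $x$ of half $s$, and the best arms at the other contexts of that half. The best arm at $x$ is then uniform on a set of at least $\max\{3,K/2\}$ arms. Let $\mathbb P_a$ be the law of the history when this arm is $a$, and let $\mathbb Q$ be the law when all signs at $x$ are unbiased. If $T_a$ counts the plays of $a$ at $x$, then
$$\mathrm{KL}(\mathbb Q\|\mathbb P_a)\le\Delta^2\,\mathbb E_{\mathbb Q}T_a,\qquad\sum_a\mathbb E_{\mathbb Q}T_a\le\frac T{4N}.$$
By Pinsker's and Jensen's inequalities, the probability of choosing the best arm given $X_t=x$ is at most $\frac13+\Delta\sqrt{T/(4NK)}=\frac12$. The average regret is therefore at least $\Delta T/32\ge K\sqrt{dT}/320$. Some fixed choice of the tasks and $\omega$ attains this bound. ∎

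### 4.3 Proof of Theorem 3

We combine Lemma 8 with the correlation between majority and parity, which Kalai et al. (2008) used for agnostic learning. For $|\Gamma|=2k+1\le m$, this correlation has absolute value $4^{-k}\binom{2k}k\ge1/\sqrt{2m}$. Let $\iota$ be its sign.

Let $T$ be a large constant power of $m$, and let $\varepsilon=\sqrt{\tau/T}/\log T$. Take $x=(1,z)$ with $z$ uniform on $\{\pm1\}^m$, so that $d=2m+2$. Arm 2 always has loss zero. For arm 1 and an odd-sized secret $\Gamma$, set
$$\langle x,w_1\rangle=\frac{\iota\varepsilon}m\sum_{i\in\Gamma}z_i,\qquad Y_1=U+\frac\varepsilon my .$$
Here $y$ is the noisy parity, and $U$ has the symmetric triangular density on $[-\frac12+2\varepsilon,\frac12-2\varepsilon]$. Let $\nu$ have density $\nu(\omega)=4(\frac12-|\omega|)_+$ in its first coordinate and be zero in its second. (For finite precision, round both triangular variables to a fine lattice containing $\varepsilon/m$.)

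Condition (ii) holds because $|\langle x,w_1\rangle|\ge\varepsilon/m$. The density of $Y_1-\langle x,w_1\rangle$ lies between $(\nu-16\varepsilon)_+$ and $\nu/(1-4\varepsilon)^2$. So (i) holds for large $m$, and $\chi(\omega)\lesssim\min\{1,\varepsilon/\nu(\omega)\}$. It follows that
$$T\,\mathbb E\chi^2\lesssim T\varepsilon^2\log(1/\varepsilon)=o(\tau).$$
By a Chernoff bound, the dependence is at most $\tau$ except with probability $e^{-\Omega(\tau)}$ over $\omega$.

Use two independent uniform secrets of the same odd size. By symmetry, the mean loss of $\bar\pi$ is then the same for both values of $s$. Let $G$ be the sum of $-y_t$ over the hard rounds in which the learner plays arm 1. In a hard round, $\bar\pi$ has mean loss at most $-\varepsilon/(4m\sqrt{2m})$, and in the other rounds it is optimal. Hence
$$\widehat R_T\ge\frac\varepsilon m\Big(\frac T{24\sqrt m}-G\Big)-Z,\qquad\mathbb EZ^2\lesssim T,\tag{2}$$
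where $Z$ collects sums of bounded martingale differences.

Suppose that an algorithm has one of the two guarantees in the theorem. If $T$ is a large enough power of $m$, both the guaranteed bound and $\sqrt T$ are $o(\varepsilon Tm^{-3/2})$. By (2), the guarantee in expectation gives $\mathbb EG\ge T/(30\sqrt m)$. The guarantee in probability gives $G\ge T/(30\sqrt m)$ with probability at least $1/3$. Since $G\le T$, in either case
$$\mathbb P\Big[G\ge\frac T{60\sqrt m}\Big]\ge\frac1{60\sqrt m}.\tag{3}$$

By Lemma 8(b), a distinguisher can simulate this interaction without knowing the secret of half $s$. It draws $s$ and the other secret itself, and uses its input samples for the hard rounds. It does so once for each odd size of the other secret, and accepts if the event in (3) ever occurs. An LPN secret has odd size with probability $1/2$, so LPN samples are accepted with probability at least $1/(120\sqrt m)$. With uniform labels, $G$ is a centered martingale sum with $\mathbb EG^2\le T$, so the acceptance probability is $O(m^2/T)$. This contradicts the LPN assumption. ∎

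### 4.4 Proof of Theorem 4

We have $\mathbb E\|\widehat\theta_t\|^2\le v$, where $v=Kd$ under full information and $v=K^2d/\gamma$ under bandit feedback. In both cases $\mathbb E[\widehat\theta_t|X_t]$ is the full-information estimator. Put $V=\tau Kd+v$ and $\xi_t=\widehat\theta_t-\theta_t$. Lemma 6 gives $\mathbb E\|\xi\|_{\rm var}^2\le2J^2VT$.

Fix $\eta$. For $W=\Theta_{t-1}+e/(\eta\sqrt d)$, define the error of the ghost-sample identity by
$$F_t^\eta(e)=\sum_ap^\eta(a|X_t;W)\,\ell_t(X_t,a)-\mathbb E_0\sum_ap^\eta(a|X_0;W)\langle X_0,\widehat\theta_{t,a}\rangle .$$
For each fixed $e$, this is a centered function of $X_t$ and the exploration variables of round $t$.

On the polydisc, the exponents in $p^\eta$ have imaginary parts in $[-1,1]$. So $p^\eta$ is holomorphic there, with $\sum_a|p^\eta(a|x;W)|\le1/\cos1<2$. Since $\mathbb E_0\max_a|\langle X_0,\widehat\theta_{t,a}\rangle|\le\|\widehat\theta_t\|$, we get $\|F^\eta_t\|_{\mathcal H}\le2+2\|\widehat\theta_t\|$. The same bound holds for $\mathbb E[F_t^\eta|X_t]$ with $\mathbb E[\widehat\theta_t|X_t]$ in place of $\widehat\theta_t$. Lemma 6 now gives $\mathbb E\|F^\eta\|_{\rm var}^2\le32J^2VT$.

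Expert $\eta$ corresponds to the path $e_t=\eta\sqrt d(\widehat\Theta_{t-1}-\Theta_{t-1})$. If $1/\eta\ge2J\sqrt d\|\xi\|_{\rm var}$, Lemma 7 gives
$$\sum_tF^\eta_t(e_t)\le3\|F^\eta\|_{\rm var}.$$
At a fixed $x\ne0$, this expert runs exponential weights with rate $\eta/\|x\|$ on the estimated losses. By Hoeffding's lemma, its regret on those losses is at most
$$\frac{\|x\|\log K}\eta+\frac\eta{2\|x\|}\sum_t\max_a\langle x,\widehat\theta_{t,a}\rangle^2 .$$
Integrate over $x=X_0$ with comparator $\pi^*$. The total loss $L^\eta$ of the expert then satisfies
$$L^\eta-L^*\le\|\xi\|_{\rm var}+\frac{\sqrt d\log K}\eta+\frac\eta2\sum_t\|\widehat\theta_t\|^2+3\|F^\eta\|_{\rm var}.\tag{4}$$

Let $\Xi=\max\{2J\sqrt d\|\xi\|_{\rm var},\sqrt{VT}\}$. If $\Xi\le T$, some rate in the grid has $\Xi\le1/\eta\le2\Xi$, and (4) applies to it. Otherwise every expert has $L^\eta-L^*\le2T\le2\Xi$. Taking expectations, and using $\max_\eta\|F^\eta\|^2_{\rm var}\le\sum_\eta\|F^\eta\|^2_{\rm var}$, we obtain
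$$\mathbb E\min_\eta L^\eta-L^*\lesssim dJ^2\log K\,\sqrt{VT}.$$
Given the contexts and the exploration variables, all advice is fixed. Exp4 therefore adds at most $2\sqrt{2KT\log J}$, and exploration adds at most $2\gamma T$. Substituting $V$ and $\gamma$ proves the theorem; the bandit bound is trivial if $\gamma=1$. ∎

### 4.5 Proof of Theorem 5

Define the potential
$$\Phi(W,M)=\mathbb E_{X_0,\zeta}\min_a\big\{\langle X_0,W_a\rangle+\beta\|X_0\|_{M_a}\zeta_a\big\}.$$
It is concave in $W$, with gradient $\nabla\Phi=\mathbb E_0\sum_aq(a|X_0;W,M)\phi(X_0,a)$. Put $\rho=\beta/(20n)$. The following properties are proved in Appendix A.

**Lemma 9.** *(a) The map $e\mapsto q(a|x;W+\rho M^{1/2}e,M)$ extends holomorphically to the polydisc. Its relative deviation from its value at $0$ is at most $\|e\|_\infty/2$.*

*(b) Adding $g_ag_a^{\mathsf T}$ to each $M_a$ decreases $\Phi(W,M)$ by at most a constant times*
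$$\beta\sqrt K\,\|g\|_{S(W,M)}\exp\big(\tfrac32\|g\|_{M^{-1}}^2\big).$$
*Also, $-\Phi(0,I)\lesssim\beta\sqrt n$.*

We compare the algorithm with two auxiliary runs. The *reference run* executes only Step 1, with the true $\Theta_{t-1}$ in place of $\widehat\Theta_{t-1}$. It is independent of the contexts. We mark its quantities with a circle, and a subscript $t$ refers to their values at the end of Step 1 in round $t$. The *hybrid run* copies all updates of $M$ from the reference run and executes Steps 2 and 3 with its own estimates.

Let $N$ be the number of updates in the reference run, and let $H$ be the sum of $\|g\|_{S^\circ}\exp(\frac32\|g\|^2_{M^{-1}})$ over these updates. Appendix B proves the following bounds.

**Lemma 10.** *For every $\beta$,*
$$\mathbb EN\lesssim n\log(nT),\qquad\mathbb E\sum_tu_t^\circ=T\,\mathbb EN,$$
$$\mathbb E\operatorname{tr}M_T\le n+\frac{nK}\gamma\mathbb EN,\qquad\mathbb EH\lesssim\sqrt n\,\mathbb EN .$$

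**The hybrid run tracks the reference run.** In the hybrid run, write $\phi_t=\phi(X_t,A_t)$ and
$$e_t=\frac{M_t^{-1/2}(\widehat\Theta_{t-1}-\Theta_{t-1})}\rho,\qquad y_t=\Big(M_t^{-1/2}(\widehat\theta_t-\theta_t),\ \ell_t(X_t,A_t)-\psi_t^{\mathsf T}\widehat\theta_t\Big),$$
where $\psi_t=\psi(\widehat\Theta_{t-1},M_t)$. Let $\varepsilon=\delta/(Cn^2\log(nT))$ for a large constant $C$, so that $\varepsilon\le1/(2J)$. Call round $t$ *good* if $[(e_s)_{s\le t}]\le\varepsilon$.

Let $F_t(e)$ be the average of $y_t$ over the action when $\widehat\Theta_{t-1}$ is replaced by $\Theta_{t-1}+\rho M_t^{1/2}e$. Given the reference run, $F_t$ is a function of $X_t$ alone. It is centered because $\mathbb E[\phi\ell_t]=S\theta_t$ and $\mathbb E\ell_t=\psi^{\mathsf T}\theta_t$ for each fixed $e$.

By Lemma 9(a), the following bounds hold throughout the polydisc:
$$|\pi|\le\tfrac32\pi_t^\circ,\qquad\big\|(S_t^\circ)^{-1/2}S(S_t^\circ)^{-1/2}-I\big\|_{\rm op}\le\tfrac12,\qquad\big\|(S_t^\circ)^{-1/2}\psi\big\|\le\tfrac32 .$$
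Thus $F_t$ is holomorphic, and
$$\|F_t\|_{\mathcal H}^2\lesssim K+(1+u_t^\circ)\sum_a\pi_t^\circ(a|X_t)\|\phi(X_t,a)\|^2_{(S_t^\circ)^{-1}}.\tag{5}$$
Given the reference run, the right-hand side has mean $K+n(1+u_t^\circ)$.

Set $m_t=y_t-F_t(e_t)$ in good rounds and $m_t=0$ otherwise. Given all contexts and the reference run, these are martingale differences, and their conditional second moments also obey (5).

Lemmas 6 and 10 and Markov's inequality now provide a number $\Lambda=\operatorname{poly}(n,J)/\delta\ge1$, independent of $\beta$, with the following property. On an event $\mathcal E$ of probability at least $1-\delta/3$, each of
$$N,\quad H,\quad\gamma\operatorname{tr}M_T,\quad\frac{\|F\|_{\rm var}}{\sqrt{\tau T}},\quad\frac{\|m\|_{\rm var}}{\sqrt T},\quad\frac1T\sum_{t\text{ good}}(1+u_t^\circ)\|\phi_t\|^2_{(S_t^\circ)^{-1}}\tag{6}$$
is at most $\Lambda$. Choose $\beta=Cn\Lambda^3\sqrt{\tau T}/\varepsilon$.

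We claim that every round is good on $\mathcal E$. Round 1 is good because $e_1=0$. If rounds $1,\dots,t$ are good, Lemma 7 gives $\|(y_s)_{s\le t}\|_{\rm var}\le Y:=4\Lambda\sqrt{\tau T}$. The matrices $M_s$ increase and take at most $N+1$ values, so
$$\|\widehat\Theta_s-\Theta_s\|_{M_s^{-1}}\le(N+1)Y\le\varepsilon\rho\qquad(s\le t).\tag{7}$$
Now consider increments of $(e_s)_{s\le t+1}$ over disjoint intervals. Where $M$ is constant, an increment is an interval sum of the first component of $y/\rho$. At most $N$ increments straddle an update, and by (7) each has norm at most $2(N+1)Y/\rho$. Hence
$$[(e_s)_{s\le t+1}]\le3(N+1)^{3/2}Y/\rho\le\varepsilon,$$
which proves the claim.

**Regret of the hybrid run.** Work on $\mathcal E$, and let $S_t$ be the matrix used in Step 3. By (6),
$$\sum_t\big(\|\widehat\theta_t\|^2_{M_t^{-1}}+\|\widehat\theta_t\|_{S_t}^2\big)\lesssim\Lambda T.$$
In particular $\|\widehat\theta_t\|_{M_t^{-1}}<\rho$. Concavity and Lemma 9(a) give
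$$\langle\nabla\Phi(\widehat\Theta_{t-1},M_t),\widehat\theta_t\rangle\le\Phi(\widehat\Theta_t,M_t)-\Phi(\widehat\Theta_{t-1},M_t)+\frac1\rho\|\widehat\theta_t\|_{M_t^{-1}}\|\widehat\theta_t\|_{S_t}.$$
At every update, (7) implies $S\preceq2S^\circ$. Summing over $t$ and using Lemma 9(b), we get
$$\sum_t\langle\nabla\Phi(\widehat\Theta_{t-1},M_t),\widehat\theta_t\rangle\le\Phi(\widehat\Theta_T,M_T)+O\big(\beta\sqrt n\Lambda+\Lambda T/\rho\big).$$
Since $\mathbb E\zeta_a=-1$, choosing the arm $\pi^*(X_0)$ in the minimum and using (7) gives $\Phi(\widehat\Theta_T,M_T)\le L^*$.

The vector $\psi_t$ equals $(1-\gamma)\nabla\Phi(\widehat\Theta_{t-1},M_t)$ plus $\gamma$ times the mean feature of the uniform policy. The latter part contributes at most $\gamma(T+\rho\sqrt{\operatorname{tr}M_T})$ to $\sum_t\psi_t^{\mathsf T}\widehat\theta_t$. This sum differs from the realized loss by at most $Y$, by the second component of $y$. Altogether,
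$$\widehat R_T\lesssim\beta\sqrt n\Lambda=\operatorname{poly}(n,J,1/\delta)\sqrt{\tau T}.$$

**Coupling with the algorithm.** While the algorithm and the hybrid run agree, give them the same actions, and couple each execution of Step 1 maximally with that of the reference run. Call an execution *close* if $\|\widehat\Theta_{t-1}-\Theta_{t-1}\|_{M^{-1}}\le\varepsilon\rho$.

At a close execution, $S$ and $u$ are within factors $1\pm O(\varepsilon)$ of their reference values. Let $p^\circ$ be the reference update probability. The two update probabilities then differ by $O(\varepsilon p^\circ)$, and the two Gaussian laws are at total variation distance $O(\varepsilon\sqrt n)$. So the outcomes differ with probability $O(\varepsilon\sqrt n\,p^\circ)$.

Summed over all close executions, this is $O(\varepsilon\sqrt n\,\mathbb EN)\le\delta/3$. On $\mathcal E$ every execution is close, by (7). The regret bound therefore holds for the algorithm with probability at least $1-2\delta/3$.

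**Computation.** Abort after more than $\Lambda$ updates, which never happens on $\mathcal E$. We have $S\succeq(\gamma/K)I$ and $\|\phi\|^2\le\sigma^2/\lambda_{\min}$. By the matrix Chernoff bound, polynomially many simulated pairs $(X_0,A)$ estimate every required $S$ to relative accuracy $\min\{\varepsilon,T^{-1/2}\}$, except with total probability $\delta/3$. For the analysis, replace any inaccurate estimate by the exact matrix.

By (6), using these estimates adds terms of total norm $O(\sqrt{\Lambda T})$ to the sequence $y$. This changes only the constant in $Y$, and the other bounds also change only by constant factors. ∎

## 5 Discussion

The oblivious adversary is necessary, even under pairwise independence. Let $p>T$ be prime, let $U,V$ be independent and uniform modulo $p$, and take $X_t=(1,(U+tV\bmod p)/p)$. An adaptive adversary knows all future contexts after two rounds. Through the first coordinate, it can give two arms the losses $\pm g(X_t)$ for a random sign function $g$ fixed in advance. The contexts are distinct unless $V=0$, so every learner has linear regret against the policy that knows $g$.

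Three questions remain open. Under bandit feedback with $\tau<T^{1/3}$, we attain $\sqrt{\tau T}$ only at a fixed confidence level, and our bound in expectation is $T^{2/3}$. We have not determined the best dependence on $K$ and $d$ under pairwise independence. Finally, our lower bounds choose the joint law of the contexts together with the losses and hide it from the learner. They do not apply to a learner who can simulate entire context sequences.

## Appendix A. Proof of Lemma 9

Fix $x\ne0$ and write $s_a=\beta\|x\|_{M_a}$.

(a) Changing $W$ by $\rho M^{1/2}e$ is the same as shifting each $\zeta_b$ by $\kappa_b=\rho\langle x,M_b^{1/2}e_b\rangle/s_b$. These shifts satisfy $\sum_b|\kappa_b|\le\|e\|_\infty/20$. The new probability of arm $a$ is
$$\mathbb E\Big[\mathbb I\{a\text{ is the minimizer at }W\}\prod_b\frac{f(\zeta_b-\kappa_b)}{f(\zeta_b)}\Big].$$
On the strip $|\operatorname{Im}z|\le1/2$, the density $f$ is holomorphic and $|f'/f|\le6$. The expression is therefore holomorphic in $e$. The product differs from $1$ by at most $\exp(0.3\|e\|_\infty)-1\le\|e\|_\infty/2$.

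(b) Since $\mathbb P[\zeta_a\le-z]\lesssim z^{-2}$ for $z>0$, every event $E$ satisfies $\mathbb E[-\zeta_a\mathbb I_E]\lesssim\sqrt{\mathbb P[E]}$. This gives $-\Phi(0,I)\lesssim\beta\sqrt K\,\mathbb E\|X_0\|\le\beta\sqrt n$.

Let primes denote values after the update. Evaluating the old objective at the new minimizer shows that the decrease at $x$ is at most a constant times $\sum_a(s_a'-s_a)\sqrt{q'(a|x)}$. We have
$$s'_a-s_a\le\beta|\langle x,g_a\rangle|,\qquad(s_a'/s_a)^2\le1+\|g_a\|^2_{M_a^{-1}}.$$
Because $|1+zf'(z)/f(z)|\le6$ for real $z$, multiplying $\zeta_a$ by $c\ge1$ increases its density by a factor of at most $c^6$. Hence $q'\le q\exp(3\|g\|_{M^{-1}}^2)$. Integrate over $x$, use $q\le2\pi$, and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Lemma 10

At every execution of Step 1, the probability of updating is $u/T$ times the probability of proceeding. The run proceeds at most $T$ times, so the expected number of updates with $u<1$ is at most $1$.

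Each update increases $\operatorname{tr}M$ by at most $\operatorname{tr}S^{-1}\le nK/\gamma$ in expectation. It increases $\log\det M$ by at least $\log(1+Q)$, where $Q=\|g\|^2_{M^{-1}}$. This is a Gaussian quadratic form with mean $u/(10(1+u))$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. If $u\ge1$, the Paley–Zygmund inequality gives $\mathbb E\log(1+Q)\gtrsim1$.

Since $\log\det M\le n\log(\operatorname{tr}M/n)$, Jensen's inequality yields
$$\mathbb EN-1\lesssim n\log\big(1+K\,\mathbb EN/\gamma\big).$$
Apply this first to the run stopped after a fixed number of updates, and then let that number grow. We obtain $\mathbb EN\lesssim n\log(nT)$ and the bound on $\mathbb E\operatorname{tr}M_T$. In particular the run terminates almost surely, and the ratio $u/T$ above gives $\mathbb E\sum_tu_t^\circ=T\,\mathbb EN$.

Finally, every update has $\mathbb E\|g\|_S^2\le n$. Since $\mathbb EQ\le1/10$, it also has $\mathbb Ee^{3Q}\le(1-0.6)^{-1/2}$. Cauchy–Schwarz gives $\mathbb EH\lesssim\sqrt n\,\mathbb EN$. ∎
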